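\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf E}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Linear discretization of random series priors]{Linear discretization and posterior convergence for non-Gaussian random series priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A prior on a Banach space is discretized linearly by applying finite-rank operators to the unknown. Gaussian priors always admit converging discretizations of this kind, but general priors do not. We locate the boundary for random series $\sum\xi_jx_j$ in arbitrary, possibly redundant, dictionaries. Let the coefficients be i.i.d., symmetric and non-degenerate, with finite moments of all orders, and let $P(|\xi_j|\ge t)=e^{-N(t)}$ with $N(t)/t$ monotone. We prove that every almost surely convergent series with these coefficients, in every separable Banach space, has a linear discretization if and only if $\int_1^\infty N(t)^{3/2}t^{-2}dt=\infty$. The answer is the same whether one asks for almost sure convergence, for weak convergence of the priors, or for weak convergence of the posteriors under all bounded continuous likelihoods. For densities proportional to $\exp(-|t|^p)$ the condition is $p\ge2/3$. When it holds, one sequence of operators serves all stronger norms in which the series converges, and its mean error is controlled by the truncation error of the series.
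\end{abstract}

\keywords{Statistical inverse problems, discretization invariance, random series, stochastic approximation property, non-Gaussian priors}
\subjclass[2020]{Primary: 60B11, 65J22; Secondary: 46B28, 60B10, 62C10}

\maketitle

\section{Introduction}

In a Bayesian inverse problem one estimates a random element $X$ of a separable Banach space $F$ from an observation $Y=L(X)+\varepsilon$. Computations require a finite-dimensional substitute for $X$. In the theory of discretization invariance of Lassas, Saksman and Siltanen \cite{LSS}, the substitute is $T_nX$, where $T_n$ is a bounded linear operator of finite rank. The discrete unknown is then a linear function of the true one, so statements about it are statements about $X$.

Lasanen \cite[Section 6.6]{Las} calls $T_nX$ a \emph{continuous linear discretization} if its distribution converges weakly to that of $X$. This is the input that her posterior convergence theorems need. She also points out that existence is an issue: by a result of Fonf, Johnson, Pisier and Preiss \cite{FJPP}, some priors have no almost surely converging linear discretization. This raises the following question.

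\smallskip
\emph{Which non-Gaussian priors can be discretized linearly, whatever the space in which they live?}
\smallskip

We study it for the standard prior model, the random series
\begin{equation}\label{series}
X=\sum_{j=1}^\infty\xi_jx_j
\end{equation}
with independent coefficients $\xi_j$ and arbitrary vectors $x_j\in F$. Truncating the series does not answer the question. If the dictionary $\{x_j\}$ is redundant, the partial sums need not be functions of $X$ at all. The paper has three topics.
\begin{enumerate}
\item[(i)] Construction of linear discretizations, with an error estimate.
\item[(ii)] Construction of series priors that have none.
\item[(iii)] Consequences for the convergence of posterior distributions.
\end{enumerate}

The first two topics meet in an exact criterion (Theorem \ref{main}). Suppose that the coefficients are i.i.d., symmetric and non-degenerate, that all their moments are finite, and that $N(t)/t$ is monotone, where $N(t)=-\log P(|\xi_j|\ge t)$. Then all convergent series \eqref{series} in all separable Banach spaces have linear discretizations if and only if
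\begin{equation}\label{test}
\int_1^\infty\frac{N(t)^{3/2}}{t^2}\,dt=\infty .
\end{equation}
For the densities $c_p\exp(-|t|^p)$ used in Besov and sparsity priors, the critical exponent is $p=2/3$. The boundary thus lies strictly beyond log-concavity.

\subsection{Case (i): Existence of linear discretizations}

If $F$ has the approximation property, then existence for the norm of $F$ is immediate. Theorem \ref{positive} needs no assumption on $F$, and it also says more in classical spaces. Its operators take values in the closed span of the dictionary, so the discrete unknown obeys every continuous homogeneous linear constraint that $X$ obeys. The same operators work in every Banach space embedded in $F$ in which the series converges. In each such norm, the mean error is at most a constant times that of the $n$-term truncation, plus an exponentially small term. For exponential tails the rank is polynomial in $n$.

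The proof looks for a finite-rank operator $U$ acting on the coefficient sequence. The resulting vector is a function of $X$ if $U$ commutes with a certain projection determined by the dictionary. On the other hand, the error is easy to estimate if $U$ is diagonal. We reconcile the two requirements by averaging projections onto a chain of subspaces whose dimensions grow exponentially. Let $q(k)$ be the typical size of the largest of $e^k$ coefficients. For Gaussian coefficients this size is of order $\sqrt k$, and we show that the $k$th projection can be given a weight of order $\sqrt k/q(k)$. The weights must add up to one, which leads to \eqref{test}.

\subsection{Case (ii): Priors without linear discretizations}

If the integral in \eqref{test} is finite and the i.i.d.\ symmetric coefficients have all moments, Theorem \ref{negative} gives a series in a subspace of $c_0$ that has no continuous linear discretization. A trace argument first excludes convergence in probability. Excluding convergence in distribution takes a second argument, because $T_nX$ could imitate the distribution of $X$ without being close to $X$.

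\subsection{Case (iii): Posterior convergence}

The operators of Case (i) give posterior convergence for bounded continuous likelihoods. They also give a rate when the distribution of the observation is a Lipschitz function of the unknown in the variation norm (Theorem \ref{dominated}). For a linear forward map the noise may be arbitrary, and in particular undominated, provided that the observation is truncated as well (Theorem \ref{undominated}). For the priors of Case (ii), no linear discretization gives weakly converging posteriors for any continuous likelihood that is bounded above and away from zero.

\smallskip
\emph{Notations:} The norm, inner product and unit vectors of $\ell^2$ are $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $e_j$. We write $g=(g_j)$ for independent standard normal variables and $r=(r_j)$ for independent random signs. The dual of $F$ is $F'$, and $\mu_X$ is the distribution of $X$. Finite-rank operators are always bounded and linear. The constants $c,C>0$ may change from line to line.

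\subsection{A literature review}

Gaussian measures have linear discretizations in every separable Banach space, by their orthogonal expansions \cite[Section 3.5]{BogG}. The same projections work for centered i.i.d.\ coefficients with all moments in spaces of finite cotype, since there such series are comparable with Gaussian ones by a theorem of Maurey and Pisier (see \cite[Section 9.2]{LT}). The difficulty therefore lies in spaces without finite cotype, such as many subspaces of $C([0,1])$.

In \cite{LSS}, Besov priors are discretized with the help of a wavelet basis. The \emph{proper} linear discretizations defined there require only convergence in distribution of each linear functional, and Theorem \ref{negative} does not concern that weaker notion. Series priors with exponential and heavier tails are studied in \cite{DHS,Hos,HN,Sul}. The approximation results in this line of work use the basis in which the prior is expanded. Katsevich \cite{Kat} starts instead from a local numerical scheme and identifies its continuum limit. Piiroinen \cite{Pii} obtains posterior convergence without domination from increasing $\sigma$-algebras, and Theorem \ref{undominated} uses his idea.

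The closest earlier work is \cite{FJPP}, which asks in which \emph{spaces} all measures can be discretized. We ask which \emph{coefficient distributions} can be discretized in all spaces. We know of no earlier answer even for Rademacher or Laplace coefficients.

Two ideas come from functional analysis. Averaging over an exponentially growing chain appears in Voiculescu's work on quasicentral approximate units \cite{Voi}, and averages of projections are used by Johnson and Szankowski \cite{JS} in spaces very close to Hilbert space. The telescoping traces in Section \ref{secneg} are those of Enflo \cite{Enf}, in the form given by Davie \cite{Dav}.

\section{Random series and linear discretizations}

\subsection{The prior model}

\begin{definition}
Let $X$ be a random variable in a separable Banach space $F$ and let $T_n$ be finite-rank operators on $F$. The sequence $T_nX$ is a \emph{continuous linear discretization} of $X$ if $\mu_{T_nX}\to\mu_X$ weakly. It is a \emph{strong linear discretization} if $T_nX\to X$ in probability.
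\end{definition}

A strong linear discretization has an almost surely converging subsequence. Its existence is therefore the $\mu_X$-approximation property of \cite{FJPP}.

A \emph{carrier} of the series \eqref{series} is a separable Banach space $B$, continuously embedded in $F$, which contains all $x_j$ and in which the series converges almost surely.

\begin{definition}
\emph{Assumption A} consists of the following conditions.
\begin{enumerate}
\item The $\xi_j$ are independent and symmetric, and \eqref{series} converges almost surely in $F$.
\item For a function $Q:[1,\infty)\to[1,\infty)$ such that $Q(u)/u$ is nondecreasing and $\log Q(u)=o(u)$,
$$P(|\xi_j|>Q(u))\le e^{-u}\qquad(u\ge1,\ j\ge1).$$
\item For some $K$ we have $P(|\zeta_j|>t)\le K\,P(K|\xi_j|>t)$ for all $t>0$ and all $j$, where either
\begin{align*}
\zeta=r\quad&\text{and}\quad\textstyle\sum_k1/Q(k)=\infty,\qquad\text{or}\tag{A1}\\
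\zeta=g\quad&\text{and}\quad\textstyle\sum_k\sqrt k/Q(k)=\infty.\tag{A2}
\end{align*}
\end{enumerate}
\end{definition}

Under Assumption A, constants depend only on $Q$ and $K$.

\subsection{Known inequalities}

We use four known results. The first is the comparison principle \cite[Theorem 3.2.1]{KW}. Let $(\eta_j)$ and $(\eta'_j)$ be sequences of independent symmetric variables with $P(|\eta_j|>t)\le KP(K|\eta'_j|>t)$ for all $t>0$ and an integer $K$. Then, for finite sums and any seminorm,
\begin{equation}\label{comparison}
P\Big(\Big\|\sum\eta_jy_j\Big\|>t\Big)\le2K\,P\Big(K^2\Big\|\sum\eta'_jy_j\Big\|>t\Big).
\end{equation}
Hence almost sure convergence of $\sum\eta'_jy_j$ implies that of $\sum\eta_jy_j$, and $\E\|\sum\eta_jy_j\|\le2K^3\E\|\sum\eta_j'y_j\|$.

The second is the Sudakov--Fernique inequality \cite[Section 3.3]{LT}. For a countable set $S\subset\ell^2$ and a bounded operator $A$ on $\ell^2$,
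\begin{equation}\label{SF}
\E\sup_{t\in S}|\langle At,g\rangle|\le\|A\|\,\E\sup_{t\in S}|\langle t,g\rangle|.
\end{equation}

The third is the theorem of Bednorz and Lata{\l}a \cite{BL}. Let $S\subset\ell^2$ be countable, with $0\in S$ and $b=\E\sup_{t\in S}\langle t,r\rangle<\infty$. Then $S\subset S'+S''$ for countable sets satisfying
\begin{equation}\label{bernoulli}
\sup_{t\in S'}\|t\|_{\ell^1}\le Cb,\qquad\E\sup_{t\in S''}|\langle t,g\rangle|\le Cb .
\end{equation}
The absolute value is harmless, because $0\in S$ forces $S''$ to meet $-S'$.

The fourth is the matrix Laplace transform bound \cite[Theorem 3.6]{Tro}. For finitely many independent bounded random symmetric matrices $M_j$ and $\theta>0$,
\begin{equation}\label{tropp}
P\Big(\lambda_{\max}\Big(\sum M_j\Big)\ge s\Big)\le e^{-\theta s}\tr\exp\Big(\sum\log\E e^{\theta M_j}\Big).
\end{equation}

We also use L\'evy's inequalities and the fact that almost surely convergent Gaussian and Rademacher series converge in the mean \cite{LT}.

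\subsection{Linear functions of the unknown}\label{secZ}

Let Assumption A hold and let $B$ be a carrier. By \eqref{comparison}, the series $\sum\zeta_jx_j$ converges in $B$, almost surely and in the mean. By the Cauchy--Schwarz and Khintchine inequalities, $Jz=\sum z_jx_j$ defines a bounded operator from $\ell^2$ to $B$, and
\begin{equation}\label{normJ}
\|J\|_{\ell^2\to B}\le2\,\E\Big\|\sum\zeta_jx_j\Big\|_B\le C\,\E\|X\|_B .
\end{equation}
Here the last expectation may be infinite. Let $Z\subset\ell^2$ be the closure of the set of sequences $J^*f=(f(x_j))_j$, where $f\in F'$, and let $\Pi_Z$ be the orthogonal projection onto $Z$. Then $Z^\perp=\ker J$, so $J=J\Pi_Z$.

For $z\in\ell^2$ the series $\langle z,\xi\rangle=\sum z_j\xi_j$ converges in $L^2(P)$, and $f(X)=\langle J^*f,\xi\rangle$. Thus $\langle z,\xi\rangle$ is an $L^2$-limit of continuous linear functionals of $X$ whenever $z\in Z$. For a finite-rank operator $U$ on $\ell^2$ we write $U\xi=\sum\xi_jUe_j$. This series also converges in $L^2(P)$.

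\section{Converging linear discretizations}

In this section Assumption A holds. We fix $n$ and let $k_0$ be the smallest positive integer with $n\le16^{k_0}$.

The first lemma gives subspaces that are invariant under $\Pi_Z$ and close to coordinate subspaces in the following sense: a unit vector $e_j$ has an exponentially small projection on them until shortly before it is included.

\begin{lemma}\label{chain}
There are finite sets $\{1,\dots,n\}=I_{k_0}\subset I_{k_0+1}\subset\cdots$ with union $\mathbf N$ such that the spaces
$$E_k=\operatorname{span}\{e_j,\ \Pi_Ze_j:\ j\in I_k\}$$
and their orthogonal projections $\Pi_k$ have the following properties.
\begin{enumerate}
\item $\Pi_k$ commutes with $\Pi_Z$.
\item $\#I_k\le16^k$ and $\dim E_k\le e^{4k}$.
\item If $j\notin I_k$ and $k_0\le l\le k$, then $|\Pi_le_j|\le2^{-(k-l)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k>k_0$, let $I_k$ consist of the smallest positive integer outside $I_{k-1}$ and of all $j$ such that $|\Pi_le_j|>2^{-(k-l)}$ for some $k_0\le l<k$. The choice $l=k-1$ shows that $I_{k-1}\subset I_k$. Property (3) holds by construction, and (1) holds because $E_k$ is invariant under the self-adjoint operator $\Pi_Z$. Since $\sum_j|\Pi_le_j|^2=\dim E_l\le2\,\#I_l$, induction gives
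$$\#I_k\le1+2\sum_{d\ge1}4^d16^{k-d}=1+\tfrac23\,16^k\le16^k .$$
Finally, $2\cdot16^k\le e^{4k}$.
\end{proof}

Let $D_k$ be the projection onto the coordinates in $I_k$. Then $\Pi_k-D_k=(1-D_k)\Pi_k$. We denote the increments by
$$\Pi'_{k_0}=\Pi_{k_0},\qquad\Pi'_l=\Pi_l-\Pi_{l-1},\qquad D'_l=D_l-D_{l-1}\qquad(l>k_0).$$
An index in $I_m\setminus I_{m-1}$ is said to have \emph{level} $m$. For such an index $j$,
\begin{equation}\label{decay}
|\Pi'_le_j|\le|\Pi_le_j|\le2\cdot2^{-(m-l)}\qquad(k_0\le l<m).
\end{equation}

Put $w(u)=Q(4u)/\sqrt u$. Then $w(u)^2/u$ is nondecreasing and $\log w(u)=o(u)$. Let $\gamma_k=k^{-1/2}$ in case (A1) and $\gamma_k=1$ in case (A2). The terms of the series in (A1) and (A2) are nonincreasing, so $\sum_k\gamma_k/w(10k)=\infty$ in both cases. We can therefore choose weights $\delta_k$, $k\ge k_0$, of which only finitely many are non-zero, such that
\begin{equation}\label{weights}
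0\le\delta_k\le\frac{\gamma_k}{w(10k)},\qquad\sum_k\delta_k=1 .
\end{equation}
Define the self-adjoint finite-rank operators
$$U=\sum_k\delta_k\Pi_k,\qquad D=\sum_k\delta_kD_k,\qquad R=U-D .$$
The operator $U$ commutes with $\Pi_Z$, and $D$ is diagonal. The next lemma is the main estimate. It shows that their difference stays bounded when it is multiplied by an unbounded random diagonal operator.

\begin{lemma}\label{random}
Let $\tau_j-1$ be independent standard exponential variables, let $\sigma_j=w(\tau_j)$, and let $\Lambda$ be the diagonal operator with entries $\sigma_j$. Then
$$\E\|\Lambda R\|\le C .$$
In case (A1) we also have $\E\sup_i|\langle\Lambda Re_i,g\rangle|\le C$, where $g$ is independent of $\Lambda$.
\end{lemma}

\begin{proof}
Let $\Lambda_k$ be diagonal with entries $\sigma_j1_{\{\tau_j\le10k\}}$, and write $\Lambda R=V+V'$ with
$$V=\sum_k\delta_k\Lambda_k(1-D_k)\Pi_k,\qquad V'=\sum_k\delta_k(\Lambda-\Lambda_k)(1-D_k)\Pi_k .$$
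By the Cauchy--Schwarz inequality,
$$\E\|(\Lambda-\Lambda_k)\Pi_k\|_{HS}^2=\dim E_k\;\E[\sigma_1^21_{\{\tau_1>10k\}}]\le Ce^{4k}e^{-5k}\le C .$$
Hence $\E\|V'\|_{HS}\le C$.

To estimate $V$, fix $k_0\le k<m$ and put $d=m-k$. Equip $E_k$ with the Euclidean norm
$$\|y\|_{k,m}^2=|D'_my|^2+w(10k)^2\sum_{l=k_0}^k2^{-(m-l)}|\Pi'_ly|^2 .$$
For each $j$ of level $m$, let $a_j\in E_k$ represent the functional $y\mapsto y_j$ in the corresponding inner product. The first term of the norm gives $\sum_ja_j\otimes a_j\le1$. By \eqref{decay} and the Cauchy--Schwarz inequality,
$$y_j^2\le4\Big(\sum_{l=k_0}^k2^{-(m-l)}|\Pi'_ly|\Big)^2\le8\cdot2^{-d}\sum_{l=k_0}^k2^{-(m-l)}|\Pi'_ly|^2 .$$
Thus $\|a_j\|_{k,m}^2\le8\cdot2^{-d}w(10k)^{-2}$.

Let $M_j=\sigma_j^21_{\{\tau_j\le10k\}}\,a_j\otimes a_j$ and $\theta=k2^{d-1}$. If $\tau_j\le10k$, then $\sigma_j^2\le\tau_jw(10k)^2/(10k)$, because $w(u)^2/u$ is nondecreasing. It follows that $\theta\|M_j\|\le\frac25\tau_j$. Since $e^x\le1+xe^x$,
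$$\E e^{\theta M_j}\le1+\theta C_0\,a_j\otimes a_j,\qquad C_0=\E[\sigma_1^2e^{2\tau_1/5}]<\infty .$$
Therefore $\sum_j\log\E e^{\theta M_j}\le\theta C_0$. As $\theta\ge k$, inequality \eqref{tropp} yields
$$P\Big(\lambda_{\max}\Big(\sum_jM_j\Big)\ge C_0+4+s\Big)\le e^{4k-\theta(4+s)}\le\exp(-k2^{d-1}s).$$
For $s\ge1$, the sum of the right-hand side over $k,d\ge1$ is at most $Ce^{-s}$. Hence there is a random variable $\Theta$ with $\E\Theta\le C$ such that
$$|\Lambda_kD'_my|\le\Theta\,\|y\|_{k,m}\qquad\text{for all }k_0\le k<m\text{ and all }y\in E_k .$$

We apply this to $y=\Pi_kt$ with $t\in\ell^2$. Since $\delta_kw(10k)\le1$,
\begin{align*}
|D'_mVt|&\le\sum_{k<m}\delta_k|\Lambda_kD'_m\Pi_kt|\\
&\le\Theta\sum_k\delta_k|D'_m\Pi_kt|+\Theta\sum_{l<m}(m-l)2^{-(m-l)/2}|\Pi'_lt| .
\end{align*}
Take the $\ell^2$-norm with respect to $m$. The first sum contributes at most $|t|$, by the triangle inequality and $\sum\delta_k=1$. The second is the convolution of $(|\Pi'_lt|)_l$ with a summable sequence, so it contributes at most $C|t|$. Since $D_{k_0}V=0$, we obtain $\|V\|\le C\Theta$. This proves the first claim.

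For the second claim, note that $\E\sup_i|\langle V'e_i,g\rangle|\le\E\|V'\|_{HS}\le C$. We have $Ve_i=0$ for $i\in I_{k_0}$. If $i$ has level $m$, then $(\Pi_k-D_k)e_i=0$ for $k\ge m$. Using $\|\Lambda_k\|\le w(10k)$, \eqref{decay} and \eqref{weights}, we get in case (A1)
$$|Ve_i|\le2\sum_{k<m}k^{-1/2}2^{-(m-k)}\le Cm^{-1/2}.$$
There are at most $16^m$ indices of level $m$. Conditionally on $\Lambda$, the probability that $\sup_i|\langle Ve_i,g\rangle|>s$ is therefore at most $2\sum_m16^me^{-cms^2}$. Integration over $s\ge C$ completes the proof.
\end{proof}

\begin{lemma}\label{remainder}
For every carrier $B$,
$$\E\|JR\xi\|_B\le C\,\E\Big\|\sum_{j>n}\zeta_jx_j\Big\|_B .$$
\end{lemma}

\begin{proof}
We first compare $\xi_j$ with $\sigma_jg_j$. For $u\ge1$,
$$P(\sigma_j|g_j|\ge Q(4u))\ge P(\tau_j\ge u)\,P(|g_j|\ge\sqrt u)\ge ce^{-2u}.$$
If $Q(4i)\le t<Q(4i+4)$ for an integer $i\ge1$, then $P(|\xi_j|>t)\le e^{-4i}$ and $P(\sigma_j|g_j|>t)\ge ce^{-2i-2}\ge ce^{-4i}$. For $t<Q(4)$ the latter probability is bounded below. Thus $P(|\xi_j|>t)\le CP(\sigma_j|g_j|>t)$ for all $t>0$.

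Apply \eqref{comparison} to the vectors $Re_j$, and then \eqref{SF} conditionally on $\Lambda$. Since $R$ is self-adjoint, Lemma \ref{random} gives, for every bounded countable $S\subset\ell^2$,
\begin{equation}\label{gaussdom}
\E\sup_{t\in S}|\langle t,R\xi\rangle|\le C\,\E\sup_{t\in S}|\langle\Lambda Rt,g\rangle|\le C\,\E\sup_{t\in S}|\langle t,g\rangle| .
\end{equation}
In case (A1), the first inequality with $S=\{e_i\}$ and the second claim of Lemma \ref{random} also give $\E\|R\xi\|_{\ell^\infty}\le C$.

Now let $S$ consist of the sequences $(f(x_j)1_{\{j>n\}})_j$, where $f$ runs through a countable norming subset of the unit ball of $B'$ that contains $0$. The first $n$ coordinates of $R\xi$ vanish, so $\|JR\xi\|_B=\sup_{t\in S}|\langle t,R\xi\rangle|$. In case (A2) the claim is \eqref{gaussdom}. In case (A1), take $S\subset S'+S''$ as in \eqref{bernoulli}. Then
$$\E\|JR\xi\|_B\le\sup_{t\in S'}\|t\|_{\ell^1}\,\E\|R\xi\|_{\ell^\infty}+\E\sup_{t\in S''}|\langle t,R\xi\rangle|\le C\,\E\Big\|\sum_{j>n}r_jx_j\Big\|_B ,$$
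where we used \eqref{gaussdom} for $S''$.
\end{proof}

\begin{theorem}\label{positive}
Under Assumption A there are finite-rank operators $T_n$ on $F$, with ranges in $J(\ell^2)$, such that for every carrier $B$ we have $\|X-T_nX\|_B\to0$ in probability and
\begin{equation}\label{error}
\E\|X-T_nX\|_B\le C\,\E\Big\|\sum_{j>n}\xi_jx_j\Big\|_B+2^{-n}\,\E\|X\|_B .
\end{equation}
The operators do not depend on $B$. If $Q$ is linear, the rank of $T_n$ can be taken to be at most $(2n)^C$.
\end{theorem}

\begin{proof}
The diagonal entries $d_j$ of $D$ lie in $[0,1]$ and equal $1$ for $j\le n$. Hence
$$X-JU\xi=\sum_{j>n}(1-d_j)\xi_jx_j-JR\xi .$$
By \eqref{comparison} and Lemma \ref{remainder}, both terms tend to zero in $B$ in probability as $n\to\infty$. By the same results, both have mean norm at most $C\,\E\|\sum_{j>n}\xi_jx_j\|_B$.

Since $U$ commutes with $\Pi_Z$ and $0\le U\le1$, we can write $\Pi_ZU=\sum_l\lambda_lz_l\otimes z_l$, a finite sum with $0<\lambda_l\le1$ and orthonormal vectors $z_l\in Z$. As $J=J\Pi_Z$,
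$$JU\xi=\sum_l\lambda_l\langle z_l,\xi\rangle Jz_l .$$
Given $\eta>0$, choose $f_l\in F'$ with $\sum_l|J^*f_l-z_l|\le\eta$, and set $T_nx=\sum_l\lambda_lf_l(x)Jz_l$. Then
$$\E\|T_nX-JU\xi\|_B\le C\eta\,\|J\|_{\ell^2\to B}.$$
By \eqref{normJ}, the choice $\eta=c2^{-n}$ gives both the convergence and \eqref{error}.

If $Q$ is linear, then $\gamma_k/w(10k)\ge c/k$. The weights in \eqref{weights} can then be sup\-por\-ted on $[k_0,Ck_0]$, and the rank is at most $e^{4Ck_0}$.
\end{proof}

\section{Priors without linear discretizations}\label{secneg}

In this section the coefficients are independent copies of a symmetric variable $\xi_1$ with finite moments of all orders. Put
$$N(t)=-\log P(|\xi_1|\ge t),\qquad q(u)=\sup\{t\ge0:\ N(t)\le u\},\qquad q_+=\max(1,q).$$
The function $N$ is left-continuous, so $N(t)>u$ exactly when $t>q(u)$. By Fubini's theorem,
\begin{equation}\label{fubini}
\int_1^\infty\frac{N(t)^{3/2}}{t^2}\,dt=\frac32\int_0^\infty\frac{\sqrt u}{q_+(u)}\,du .
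\end{equation}
Throughout the section we assume that this integral is finite. Then $p_0=P(|\xi_1|\ge1)>0$, and we can choose integers $1\le n_k\le k$ with
\begin{equation}\label{nk}
n_k\to\infty,\qquad\sum_k\frac{n_k\sqrt k}{q_+(k/2)}<\infty .
\end{equation}

\subsection{The space and the series}

Let $H$ be the algebraic orthogonal sum of the Euclidean spaces $H_k=\mathbf R^{2^k}$, $k\ge1$, and let $\pi_k$ be the projection onto $H_k$. The operator $S_k=2\pi_k-\pi_{k+1}$ is invertible on $H_k\oplus H_{k+1}$ and has trace zero.

\begin{lemma}\label{bases}
There are orthonormal bases $(v_{k,i})_{i\le3\cdot2^k}$ of the spaces $H_k\oplus H_{k+1}$ such that the vectors $t_{k,i}=S_kv_{k,i}$ satisfy $|\langle t_{k,i},v_{l,j}\rangle|\le C2^{-k/3}$ for all indices.
\end{lemma}

\begin{proof}
Choose the bases independently according to Haar measure. Only the cases $|l-k|\le1$ matter. The quantity $\langle S_kv_{k,i},v_{k,i}\rangle$ is a $4$-Lipschitz function of a uniformly distributed unit vector, and its mean is zero because $\tr S_k=0$. If $(l,j)\ne(k,i)$, then conditionally on $v_{k,i}$ the vector $v_{l,j}$ is uniformly distributed on the unit sphere of a space of dimension at least $2^k$. In both cases, concentration on the sphere gives
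$$P\big(|\langle t_{k,i},v_{l,j}\rangle|>2^{-k/3}\big)\le2\exp(-c2^{k/3}).$$
For each $k$ there are at most $C4^k$ such pairs, so the Borel--Cantelli lemma applies.
\end{proof}

Let $b_k=(kn_k)^{-1/2}$. We embed $H$ into $c_0$ by $x\mapsto(b_k\langle t_{k,i},x\rangle)_{k,i}$ and let $F$ be the closure of the image. The vectors $t_{k,i}$ span $H$, so each $h\in H$ defines a functional $\langle h,\cdot\rangle\in F'$. These functionals separate the points of $F$.

The dictionary $(x_j)$ lists the vectors $n_k^{-1/2}v_{k,i}$ in order of increasing $k$, \emph{each repeated $n_k$ times}. Every $H_k$ occurs in one or two of the spaces $H_l\oplus H_{l+1}$, and hence
\begin{equation}\label{frame}
|h|^2\le\sum_j\langle h,x_j\rangle^2\le2|h|^2\qquad(h\in H).
\end{equation}

\begin{lemma}\label{converges}
The series $X=\sum\xi_jx_j$ converges almost surely in $F$.
\end{lemma}

\begin{proof}
Each $X_{k,i}=\sum_j\xi_j\langle t_{k,i},x_j\rangle$ is a finite sum that involves only indices $j\le Ck2^k$. Since $\E\xi_1^8<\infty$, almost surely all these coefficients are bounded by $2^{k/4}$ once $k$ is large. After truncation at this height, the summands are symmetric and bounded by $C2^{-k/12}$. Their total variance is at most $C$, by \eqref{frame}. Bernstein's inequality and the Borel--Cantelli lemma give $\max_i|X_{k,i}|=O(\sqrt k)$ almost surely. Since $n_k\to\infty$, the sequence $(b_kX_{k,i})$ belongs to $c_0$.

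By L\'evy's inequality, the supremum over all partial sums of the coordinates with $k\ge m$ then tends to zero almost surely as $m\to\infty$. Each single coordinate of the partial sums is eventually constant. Hence the partial sums form a Cauchy sequence.
\end{proof}

\subsection{Convergence in probability}

\begin{lemma}\label{nostrong}
There is $c>0$ such that $P(\|X-TX\|>c)>p_0/4$ for every finite-rank operator $T$ on $F$.
\end{lemma}

\begin{proof}
For a bounded operator $A$ on $F$, put $\beta_k(A)=2^{-k}\tr(\pi_kA|_{H_k})$. Computing the trace of $S_kA$ on $H_k\oplus H_{k+1}$ in the basis $(v_{k,i})_i$, we get
\begin{equation}\label{trace}
|\beta_k(A)-\beta_{k+1}(A)|=2^{-k-1}\Big|\sum_i\langle t_{k,i},Av_{k,i}\rangle\Big|\le\frac{2^{-k-1}}{b_k}\sum_i\|Av_{k,i}\| .
\end{equation}

Suppose that $P(\|AX\|>\eta)\le p_0/4$. By L\'evy's inequality for the largest summand, the union of the independent events $\{|\xi_j|\,\|Ax_j\|>\eta\}$ has probability at most $p_0/2$. Consequently,
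\begin{equation}\label{events}
\sup_j\|Ax_j\|\le\eta\qquad\text{and}\qquad\sum_jP\big(|\xi_j|\,\|Ax_j\|>\eta\big)\le1 .
\end{equation}
In particular, at most $e^u$ indices satisfy $\|Ax_j\|>\eta/q_+(u)$. With $u=k/2$ this gives
$$\sum_i\|Av_{k,i}\|\le\eta\sqrt{n_k}\,\Big(e^{k/2}+\frac{3\cdot2^k}{q_+(k/2)}\Big).$$
Insert this in \eqref{trace} and sum over $k$, using \eqref{nk} and $e^{1/2}<2$. The first bound in \eqref{events} also gives $|\beta_1(A)|\le C\eta$. We conclude that
\begin{equation}\label{betabound}
P(\|AX\|>\eta)\le p_0/4\quad\Longrightarrow\quad\sup_k|\beta_k(A)|\le C_1\eta .
\end{equation}

Taking for $\eta$ a fixed large multiple of $\|A\|$ shows that $\sup_k|\beta_k(A)|\le C\|A\|$. A finite-rank operator $T$ is a norm limit of finite-rank operators with ranges in $H$, and for those $\beta_k$ vanishes when $k$ is large. Hence $\beta_k(T)\to0$ and $\beta_k(1-T)\to1$. Now \eqref{betabound} proves the lemma with $c=1/(2C_1)$.
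\end{proof}

\subsection{Convergence in distribution}

The repetitions in the dictionary provide the compactness that is needed for the next step.

\begin{theorem}\label{negative}
Let the $\xi_j$ be i.i.d.\ and symmetric with finite moments of all orders, and suppose that $\int_1^\infty N(t)^{3/2}t^{-2}dt<\infty$. Then there are a closed subspace $F$ of $c_0$ and an almost surely convergent series $X=\sum\xi_jx_j$ in $F$ that has no continuous linear discretization.
\end{theorem}

\begin{proof}
Take $F$ and $X$ as above. By \eqref{comparison} the series $\sum r_jx_j$ converges, so $J$ and $Z$ are defined as in Section \ref{secZ}. The map $J^*$ is injective because the dictionary spans a dense subspace. The space $Z_0=J^*H$ has countable dimension, and it is dense in $Z$ because $H$ separates points.

Let $z=J^*h\in Z_0$ and $x_j=n_k^{-1/2}v_{k,i}$. By \eqref{frame}, $|z_j|\le n_k^{-1/2}|h|\le n_k^{-1/2}|z|$. Thus the coordinates tend to zero uniformly on the unit ball of $Z$. It follows that for every $s>2$ the inclusion of $Z$ into $\ell^s$ is compact.

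The variable $\xi_1$ is not Gaussian, since the integral is finite. Hence it has a non-zero cumulant $\kappa_s$ of some even order $s\ge4$. The variable $\langle z,\xi\rangle$ has variance $|z|^2\E\xi_1^2$, and its cumulant of order $s$ is $\kappa_s\|z\|_{\ell^s}^s$.

Suppose that $\mu_{T_nX}\to\mu_X$ weakly for some finite-rank operators $T_n$. Define linear maps $W_n:Z_0\to Z$ by $W_nJ^*h=J^*T_n^*h$. For $z\in Z_0$, the variables $\langle W_nz,\xi\rangle$ converge in distribution to $\langle z,\xi\rangle$. By the Khintchine and Paley--Zygmund inequalities, $|W_nz|$ is bounded and all moments converge. Therefore
$$|W_nz|\to|z|,\qquad\|W_nz\|_{\ell^s}\to\|z\|_{\ell^s}.$$
Passing to a subsequence, we may assume that $W_nz$ converges weakly to a limit $Wz$ for every $z\in Z_0$. The map $W$ extends to a linear contraction of $Z$. By compactness of the inclusion, it preserves the $\ell^s$-norm.

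With the $\ell^s$-metric, the closed unit ball of $Z$ is a compact metric space, and $W$ maps it isometrically into itself. Such an isometry is onto. Thus $W$ is injective and maps the unit ball onto itself, which means that $W$ is unitary. In particular $|W_nz|\to|Wz|$, so $W_nz\to Wz$ in norm for $z\in Z_0$. Hence $\langle Wz,\xi\rangle$ and $\langle z,\xi\rangle$ have the same distribution for every $z\in Z$. By linearity, the same holds jointly for finitely many $z$.

Write $T_nx=\sum_lf_{n,l}(x)y_{n,l}$ and put
$$\widetilde X_n=\sum_l\langle W^{-1}J^*f_{n,l},\xi\rangle\,y_{n,l}.$$
Then $\widetilde X_n$ has the distribution of $T_nX$, so the sequence $\widetilde X_n-X$ is tight. For $h\in H$,
$$\langle h,\widetilde X_n\rangle=\langle W^{-1}W_nJ^*h,\xi\rangle\to\langle h,X\rangle\quad\text{in }L^2(P).$$
Every distributional limit point of $\widetilde X_n-X$ is therefore zero, so $\widetilde X_n\to X$ in probability. Finally, the vectors $W^{-1}J^*f_{n,l}$ belong to $Z$ and can be approximated by elements of $J^*F'$. This produces finite-rank operators $\widetilde T_n$ with $\widetilde T_nX\to X$ in probability, contrary to Lemma \ref{nostrong}.
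\end{proof}

\section{Converging posterior distributions}

Let $Y=L(X)+\varepsilon$ take values in a locally convex Souslin space $G$, with $\varepsilon$ independent of $X$. We denote the posterior distribution by $\mu(\cdot,y)$ and the integral of $f$ against it by $\mu(f,y)$.

\subsection{Dominated noise}

Let $L$ be measurable on a carrier $B$. Suppose that for every $x\in B$ the measure $\mu_{\varepsilon+L(x)}$ has a density $\rho(x,\cdot)$ with respect to a fixed $\sigma$-finite measure $\nu$, and that $\rho$ is jointly measurable. By the generalized Bayes formula \cite[Section 3]{Las}, the exact and the discretized posteriors are
\begin{equation}\label{bayes}
\mu(f,y)=\frac{\E[f(X)\rho(X,y)]}{\E\rho(X,y)},\qquad\mu_n(f,y)=\frac{\E[f(T_nX)\rho(T_nX,y)]}{\E\rho(T_nX,y)} .
\end{equation}
If a denominator is zero or infinite, we use the corresponding prior instead. Let $d_B$ be the distance between probability measures defined by testing against functions that are bounded by $1$ and $1$-Lipschitz on $B$.

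\begin{theorem}\label{dominated}
Let Assumption A hold and let $T_n$ be the operators of Theorem \ref{positive}.
\begin{enumerate}
\item If $\rho(\cdot,y)$ is bounded and continuous on $B$ and $\E\rho(X,y)>0$, then $\mu_n(\cdot,y)\to\mu(\cdot,y)$ weakly on $B$. If also $\E\|X\|_B<\infty$, then the posterior means converge in the norm of $B$.
\item If $x\mapsto\rho(x,\cdot)$ is $\lambda$-Lipschitz from $B$ to $L^1(\nu)$, then
$$\E\,d_B\big(\mu_n(\cdot,Y),\mu(\cdot,Y)\big)\le(1+2\lambda)\Big(C\,\E\Big\|\sum_{j>n}\xi_jx_j\Big\|_B+2^{-n}\E\|X\|_B\Big).$$
\end{enumerate}
\end{theorem}

\begin{proof}
In (1), the numerators and denominators in \eqref{bayes} converge by dominated convergence. If $\E\|X\|_B<\infty$, the series converges in the mean, and so $\E\|X-T_nX\|_B\to0$ by \eqref{error}. Then $\rho(T_nX,y)T_nX$ converges to $\rho(X,y)X$ in the mean.

For (2), let $M(f,y)$ and $M_n(f,y)$ be the numerators in \eqref{bayes}. For a test function $f$ in the definition of $d_B$,
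\begin{align*}
M(1,y)\,|\mu_n(f,y)-\mu(f,y)|&\le|M_n(f,y)-M(f,y)|+|M_n(1,y)-M(1,y)|\\
&\le\E\big[\|X-T_nX\|_B\,\rho(X,y)\big]+2\,\E|\rho(X,y)-\rho(T_nX,y)| .
\end{align*}
Take the supremum over $f$ and integrate with respect to $\nu$. Since $M(1,\cdot)$ is the density of $Y$, the claim follows from \eqref{error}.
\end{proof}

\subsection{Arbitrary noise}

Let $\phi_1,\phi_2,\ldots\in G'$ separate the points of $G$, and put $Y^{(k)}=(\phi_1(Y),\dots,\phi_k(Y))$.

\begin{theorem}\label{undominated}
Let Assumption A hold, let $L:F\to G$ be continuous and linear, and let $\varepsilon$ have any distribution. There are finite-rank operators $T'_k$ on $F$ such that
$$\phi_i(Y)=\phi_i(LT'_kX+\varepsilon)\qquad(i\le k),$$
and such that, almost surely, the posterior distribution of $T'_kX$ given $Y^{(k)}$ converges weakly on $F$ to $\mu(\cdot,Y)$.
\end{theorem}

\begin{proof}
Choose a finite-rank operator $A_k$ on $F$ with $\phi_iLA_k=\phi_iL$ for $i\le k$, and define $T'_k$ by $1-T'_k=(1-A_k)(1-T_{n(k)})$. This gives the stated identity. If $n(k)$ grows fast enough, Theorem \ref{positive} gives $T'_kX\to X$ almost surely.

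The $\sigma$-algebras $\sigma(Y^{(k)})$ increase to $\sigma(Y)$, because the $\phi_i$ generate the Borel $\sigma$-algebra of $G$ \cite[Theorem 6.8.9]{BogM}. Conditional expectations of a bounded, almost surely convergent sequence along increasing $\sigma$-algebras converge almost surely to the conditional expectation of the limit \cite[Theorem 2]{BD}. Thus $\E[f(T'_kX)\,|\,Y^{(k)}]\to\mu(f,Y)$ almost surely for each bounded continuous $f$. A countable convergence-determining family of such functions completes the proof.
\end{proof}

\subsection{The criterion}

\begin{theorem}\label{main}
Let the $\xi_j$ be i.i.d., symmetric and not almost surely zero, with finite moments of all orders. Let $N(t)=-\log P(|\xi_1|\ge t)\in[0,\infty]$, and suppose that $N(t)/t$ is monotone on $(0,\infty)$. The following statements are equivalent, where $X=\sum\xi_jx_j$ ranges over all almost surely convergent series in all separable Banach spaces $F$.
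\begin{enumerate}
\item $\int_1^\infty N(t)^{3/2}t^{-2}dt=\infty$.
\item For every $X$ there are finite-rank operators $T_n$ with $T_nX\to X$ almost surely.
\item Every $X$ has a continuous linear discretization.
\item For every $X$ there are finite-rank operators $T_n$ such that $\mu_n(\cdot,y)\to\mu(\cdot,y)$ weakly on $F$ whenever $\rho(\cdot,y)$ is bounded and continuous on $F$ and $\E\rho(X,y)>0$.
\end{enumerate}
If (1) holds, then so does Assumption A. If (1) fails, there is a series for which the convergence in (4) fails for every choice of finite-rank operators and every continuous $\rho(\cdot,y)$ that is bounded above and away from zero.
\end{theorem}

\begin{proof}
Suppose that (1) holds. If $N(t)/t$ is nondecreasing, choose $a\ge1$ with $N(a)\ge1$. Then $N(au)\ge u$ for $u\ge1$, so Assumption A holds with (A1) and $Q(u)=au$.

If $N(t)/t$ is nonincreasing, then $N$ is finite and $q(u)/u$ is nondecreasing. Put $Q(u)=\max(u,q(u))$, so that $Q\le Cq_+$. The inequalities $q(u)^pe^{-u}\le\E|\xi_1|^p$, valid for all $p>0$, give $\log Q(u)=o(u)$. Since $N(t)\le C(1+t)$, the tails of $\xi_1$ dominate Gaussian tails. By \eqref{fubini}, $\sum\sqrt k/Q(k)=\infty$. Hence Assumption A holds with (A2).

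Theorem \ref{positive} and passage to a subsequence now give (2). Clearly (2) implies (3), and (3) implies (4) by \eqref{bayes}.

If (1) fails, take the series of Theorem \ref{negative}. Suppose that $\mu_n(\cdot,y)\to\mu(\cdot,y)$ weakly for a continuous likelihood $\rho=\rho(\cdot,y)$ that is bounded above and away from zero. Then, for every bounded continuous $f$,
$$\E f(T_nX)=\frac{\mu_n(f/\rho,y)}{\mu_n(1/\rho,y)}\longrightarrow\frac{\mu(f/\rho,y)}{\mu(1/\rho,y)}=\E f(X).$$
This contradicts Theorem \ref{negative}. It proves the last assertion, and also that (4) implies (1).
\end{proof}

\section{Examples of priors}

\subsection{Exponential power coefficients}

Let $\xi_1$ have the density $c_p\exp(-|t|^p)$. The function $N$ is convex for $p\ge1$ and concave for $p\le1$. Moreover, $N(0)=0$ and $N(t)\sim t^p$ as $t\to\infty$. Theorem \ref{main} applies, and its conditions hold exactly for $p\ge2/3$. They also hold for Rademacher and symmetric uniform coefficients. For these two, and for $p\ge1$, the estimate \eqref{error} is attained with polynomial rank.

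\subsection{Asymmetric log-concave coefficients}

Let the $\xi_j$ be independent and log-concave with mean zero and variance one. They need not be symmetric or identically distributed. The variables $r_j\xi_j$ satisfy the tail conditions of Assumption A with (A1) and a universal linear $Q$. For any vectors $y_j$, the mean norms of $\sum\xi_jy_j$ and $\sum r_j\xi_jy_j$ differ by a factor of at most $2$ \cite[Lemma 6.3]{LT}. Taking $y_j=x_j-T_nx_j$, we obtain \eqref{error}, up to a factor $4$, in every carrier in which the series converges in the mean.

\subsection{Cauchy and stable coefficients}

Let the $\xi_j$ be i.i.d.\ symmetric $\alpha$-stable with $1\le\alpha<2$. The construction of Section \ref{secneg}, with $n_k=1$ and $b_k=2^{k/6-k/\alpha}$, gives a stable prior with no \emph{strong} linear discretization.

Indeed, by the Marcinkiewicz--Zygmund law, $\sum_{j\le C2^k}\xi_j^2\le2^{2k/\alpha+k/6}$ for large $k$, almost surely. Condition on $(|\xi_j|)$ and apply Hoeffding's inequality together with Lemma \ref{bases}. This gives $b_k\max_i|X_{k,i}|=O(\sqrt k\,2^{-k/12})$, so the series converges as in Lemma \ref{converges}. In the proof of Lemma \ref{nostrong}, the bounds \eqref{events} now imply $\sum_j\|Ax_j\|^\alpha\le C\eta^\alpha$. By H\"older's inequality, the right-hand side of \eqref{trace} is at most $C\eta2^{-k/6}$. The rest of that proof is unchanged.

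\section{Conclusions}

For i.i.d.\ symmetric coefficients with all moments and with $N(t)/t$ monotone, the test \eqref{test} decides whether every random series prior can be discretized linearly. When the integral diverges, restricting oneself to linear functions of the unknown costs essentially a constant factor in accuracy compared with truncation, at the price of a higher rank. When it converges, some prior cannot be reached by any linear discretization, even in distribution. Such a prior requires other approximations, for instance those allowed in \cite{Las}.

Three questions are not settled here. For coefficients that are not identically distributed and do not dominate Gaussian tails, we do not know whether the series in (A1) can be replaced by the one in (A2). We do not know whether every log-concave measure has a linear discretization, since our proof uses independence. Finally, Theorem \ref{undominated} truncates the observation. It makes no claim about undominated problems in which the full observation is inserted into the discretized model.

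\end{document}
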